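\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=80pt, bottom=90pt, left=70pt, right=70pt]{geometry}

\newcommand{\Mn}{M${}^\natural$}
\newcommand{\Rbar}{\overline{\mathbf{R}}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\begin{document}
\title{A Short Proof of Discrete Convexity\\ in Joint Winner Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iwamasa, Murota, and \v{Z}ivn\'y proved that the binary costs of a valued constraint satisfaction problem can be completed to the coefficients of an \Mn-convex quadratic function if and only if they satisfy the joint winner property and are Z-free.
We give a short proof of this theorem from the definitions, with infinite costs allowed.
A greedy pairing verifies the exchange axiom directly, and two shortcuts on a walk verify the completion.
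The proof needs no local exchange theorem, no laminar decomposition, and no criterion on cycles.
It also yields a completion in which each missing coefficient is the minimum of two given ones.
\end{abstract}

\section{Introduction}
A binary {\it valued constraint satisfaction problem (VCSP)} asks for a minimizer of a sum of cost functions, each depending on one or two variables.
The problem is NP-hard, but Cooper--\v{Z}ivn\'y~\cite{CZ11} solved it in polynomial time under a condition on triples of costs, the {\it joint winner property (JWP)}.
Their method first reduces an instance to a {\it Z-free} one.
Iwamasa--Murota--\v{Z}ivn\'y~\cite{IMZ18} explained this tractability by {\it discrete convex analysis}~\cite{M03}.
Their main theorem~\cite[Theorem~5]{IMZ18} says that the Z-free instances with the JWP are exactly those whose binary costs can be completed to the coefficients of an {\it \Mn-convex} quadratic function.

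The proof in~\cite{IMZ18} has three stages.
First, \Mn-convexity is translated into an ultrametric-type inequality on the coefficients.
This relies on the local exchange theorem for general set functions~\cite{RGP02,ST15}, which is quoted there (see~\cite{M21} for a proof).
Second, an analysis of threshold graphs characterizes completability by a condition on chordless cycles.
Third, the chordless cycles that can arise from a VCSP are classified.
The subsequent papers~\cite{I18,HIMZ19} on quadratic M-convexity also rest on a local exchange theorem.

In this paper, we prove the theorem in full generality without invoking any earlier result.
Our contributions are the following:
\begin{itemize}
\item We verify the exchange axiom by pairing the elements of two sets greedily.
Every pair is a valid exchange, and the required inequality holds term by term.
This replaces the local exchange theorem.
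\item We read the JWP and Z-freeness as two rules for shortening a walk.
One use of each rule shows that the classical bottleneck construction is a completion.
This replaces the second and third stages.
\item As a by-product, we compute the completion from one largest entry in each row of the coefficient matrix.
\end{itemize}
Remarks~\ref{rem:pairing} and~\ref{rem:walk} credit the ingredients and compare the argument with other known routes.

\paragraph{Notations.}
We write $\mathbf{R}$ for the reals, $\mathbf{R}_+$ for the nonnegative reals, and $\Rbar$, $\Rbar_+$ for these sets with $+\infty$ adjoined.
Let $[k]:=\{1,\dots,k\}$.
A vector in $\{0,1\}^V$ is identified with a subset of $V$, and $X+u$ and $X-u$ stand for $X\cup\{u\}$ and $X\setminus\{u\}$.

\section{Preliminaries}
\paragraph{Joint Winner Property.}
Let $D_1,\dots,D_r$ be nonempty finite sets.
A binary VCSP instance is a function on $D_1\times\dots\times D_r$ given in the form
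\begin{align}\label{eq:f}
f(x_1,\dots,x_r)=\sum_{i\in[r]}c_i(x_i)+\sum_{1\le i<j\le r}c_{ij}(x_i,x_j),
\end{align}
with $c_i:D_i\to\mathbf{R}_+$ and $c_{ij}:D_i\times D_j\to\Rbar_+$.
We put $c_{ji}(b,a):=c_{ij}(a,b)$.
Following~\cite{CZ11}, we say that $f$ has the {\it JWP} if
\[
c_{ij}(a,b)\ge\min\{c_{ik}(a,c),\,c_{kj}(c,b)\}
\]
whenever $i,j,k$ are distinct and $a\in D_i$, $b\in D_j$, $c\in D_k$.
It is {\it Z-free} if, in every $2\times2$ submatrix of every $c_{ij}$, at least two of the four entries attain the minimum.

\paragraph{\Mn-Convexity.}
Let $V$ be a finite set.
A function $g:2^V\to\Rbar$ is {\it \Mn-convex}~\cite{MS99,M03} if it obeys the following exchange axiom: for all $X,Y\subseteq V$ and $u\in X\setminus Y$, at least one of
\begin{align}
g(X)+g(Y)&\ge g(X-u)+g(Y+u),\label{eq:move}\\
g(X)+g(Y)&\ge g(X-u+v)+g(Y+u-v)\quad\text{for some }v\in Y\setminus X\label{eq:swap}
\end{align}
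holds.
We are concerned with quadratic functions
\begin{align}\label{eq:g}
g(X)=\sum_{u\in X}\ell(u)+\sum_{\{u,v\}\subseteq X}h(u,v),
\end{align}
where $\ell(u)\in\mathbf{R}$, $h(u,v)=h(v,u)\in\Rbar$, and the second sum is over two-element subsets.
As in~\cite{IMZ18}, we call $h$ {\it anti-ultrametric} if
\begin{align}\label{eq:au}
h(u,v)\ge\min\{h(u,w),\,h(w,v)\}\qquad\text{for all distinct }u,v,w\in V.
\end{align}
The next statement is Lemma~2 of~\cite{IMZ18}.
We prove it directly in Section~\ref{sec:proofs}.

\begin{lem}\label{lem:quad}
The function {\rm(\ref{eq:g})} is \Mn-convex if and only if $h$ is nonnegative and anti-ultrametric.
\end{lem}

\begin{remark}\label{rem:pairing}
For finite coefficients, the connection between quadratic M-convexity and trees goes back to Hirai--Murota~\cite{HM04}.
It offers a second route to the if part of Lemma~\ref{lem:quad}: represent $h$ by a laminar family~\cite[Lemma~4.6]{I18}, decompose $g$ along that family, and apply the theorem that laminar convex functions are \Mn-convex~\cite[Section~6.3]{M03}.
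The pairing argument needs none of these steps.

Its ingredients are familiar.
Matching nearest points first is a standard way to find optimal matchings in ultrametric spaces (see, e.g., the inward matchings in~\cite{BFT23}).
Grinberg--Petrov~\cite{GP21} use nearest-point comparisons in ultrametric spaces to study sets of maximum perimeter.
Padding with dummy elements is the usual passage from \Mn-convex functions to valuated matroids.
Our proof of the easy only-if part is essentially the one in~\cite{IMZ18}.
\end{remark}

\section{\Mn-Convex Completion under Joint Winner Property}
\paragraph{\Mn-Convex Completion.}
Suppose that the coefficients $h(u,v)$ in (\ref{eq:g}) are prescribed for only some of the pairs $\{u,v\}$.
A {\it completion} of $h$ is an extension $\tilde h$ to all pairs, with values in $\Rbar$.
We say that $h$ is {\it \Mn-convex completable}~\cite{IMZ18} if some completion makes (\ref{eq:g}) \Mn-convex.
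The choice of $\ell$ is irrelevant, since the linear terms cancel in (\ref{eq:move}) and (\ref{eq:swap}).

\paragraph{Transformation into a Set Function.}
Given $f$ as in (\ref{eq:f}), let $U_i:=\{i\}\times D_i$ and $U:=U_1\cup\dots\cup U_r$.
We call the sets $U_i$ {\it blocks}.
Define
\begin{align}\label{eq:h}
h((i,a),(j,b)):=c_{ij}(a,b)\qquad(i\ne j),
\end{align}
and leave $h$ undefined on pairs within a block.
With $\ell((i,a)):=c_i(a)$, every completion gives a quadratic function whose value at $\{(1,x_1),\dots,(r,x_r)\}$ is $f(x_1,\dots,x_r)$.
These sets are the bases of a partition matroid.
An \Mn-convex completion therefore turns the minimization of $f$ into an \Mn-convex intersection problem.

In terms of $h$, the JWP reads
\begin{align}\label{eq:J}
h(u,w)\ge\min\{h(u,v),\,h(v,w)\}\tag{J}
\end{align}
for $u,v,w$ in three different blocks.
The minimum of four entries is attained at least twice exactly when each entry is at least the minimum of the other three.
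Hence Z-freeness reads
\begin{align}\label{eq:Z}
h(u,z)\ge\min\{h(u,v),\,h(v,w),\,h(w,z)\}\tag{Z}
\end{align}
for distinct $u,w$ in one block and distinct $v,z$ in another.
We can now state the main theorem, whose proof is also deferred to Section~\ref{sec:proofs}.

\begin{thm}[{\cite[Theorem~5]{IMZ18}}]\label{thm:main}
Let $f$ be as in {\rm(\ref{eq:f})}.
The coefficients $h$ in {\rm(\ref{eq:h})} are \Mn-convex completable if and only if $f$ has the JWP and is Z-free.
\end{thm}

For $r\ge2$, we use the following candidate for a completion.
Join two elements $u,v\in U$ by an edge of weight $h(u,v)$ whenever they lie in different blocks.
The {\it width} of a walk is the smallest weight of its edges.
For distinct $u,v\in U$, put
\begin{align}\label{eq:width}
\tilde h(u,v):=\text{the largest width of a walk from $u$ to $v$}.
\end{align}
This is well defined, because the graph is connected and has finitely many weights.

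\begin{remark}\label{rem:walk}
Up to reversing the order, (\ref{eq:width}) is the classical subdominant ultrametric.
Dovgoshey--Petrov~\cite[Theorem~3.3]{DP13} used it to show that nonnegative real edge weights extend to a pseudoultrametric exactly when every cycle has at least two heaviest edges; see also Farach--Kannan--Warnow~\cite{FKW95}.
To obtain Theorem~\ref{thm:main} from that criterion, one still has to reduce arbitrary cycles to triangles and squares, and to establish Lemma~\ref{lem:quad}.
We apply (\ref{eq:J}) and (\ref{eq:Z}) to a widest walk itself.
The alternation between two blocks that appears in our argument also underlies the classification of chordless cycles in~\cite{IMZ18}.
\end{remark}

\section{Algorithm}
The minimization algorithm of~\cite{IMZ18} starts by computing a completion, using a maximum spanning forest and its threshold subgraphs as in~\cite{FKW95}.
The following procedure can be used instead.
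It plays no role in the proof of Theorem~\ref{thm:main}.
We assume $r\ge2$ and write $n:=|U|$.

\begin{description}
\item[Algorithm for \Mn-convex completion:]
\item[Step 1:] For each $u\in U$, choose an element $p(u)$ outside the block of $u$ that maximizes $h(u,p(u))$.
\item[Step 2:] For distinct $u,v$ in the same block, assign $\min\{h(u,p(u)),\,h(p(u),v)\}$ to $\{u,v\}$.
\end{description}

\begin{prop}\label{prop:algo}
If $f$ has the JWP and is Z-free, then the value in Step~2 equals $\tilde h(u,v)$, and in particular is symmetric in $u$ and $v$.
The algorithm finds an \Mn-convex completion with $O(n^2)$ comparisons.
\end{prop}

This matches the bound in~\cite[Remark~4]{IMZ18}, and infinite costs need no special treatment.

\section{Proofs}\label{sec:proofs}
We prove Lemma~\ref{lem:quad}, Theorem~\ref{thm:main}, and Proposition~\ref{prop:algo} in this order.

\paragraph{Proof of Lemma~\ref{lem:quad}.}
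(only-if part).
Apply the exchange axiom to $X=\{u,v\}$ and its element $u$, and cancel the linear terms.
For $Y=\emptyset$ it gives $h(u,v)\ge0$.
For $Y=\{w\}$ with $w\notin X$ it gives $h(u,v)\ge h(u,w)$ or $h(u,v)\ge h(w,v)$, which is (\ref{eq:au}).

(if part).
Let $X,Y\subseteq V$.
We may assume $|X|=|Y|$ by adding to the smaller set new dummy elements, all of whose coefficients are zero.
Indeed, (\ref{eq:au}) is preserved because $h\ge0$, the dummies do not affect the values of $g$, and (\ref{eq:swap}) with a dummy $v$ is just (\ref{eq:move}).

Pair $X\setminus Y$ with $Y\setminus X$ greedily: for $s=1,2,\dots$, choose $u_s\in X\setminus Y$ and $v_s\in Y\setminus X$, both not yet paired, so that $h(u_s,v_s)$ is largest.
For $s<t$, (\ref{eq:au}) and the choice of $(u_s,v_s)$ give
\begin{align*}
h(u_s,u_t)&\ge\min\{h(u_s,v_s),\,h(v_s,u_t)\}=h(v_s,u_t),\\
h(v_s,v_t)&\ge\min\{h(v_s,u_s),\,h(u_s,v_t)\}=h(u_s,v_t).
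\end{align*}
Their sum
\begin{align}\label{eq:pair}
h(u_s,u_t)+h(v_s,v_t)\ge h(v_s,u_t)+h(u_s,v_t)
\end{align}
is symmetric in $s$ and $t$, so it holds for all $s\ne t$.

Any given $u\in X\setminus Y$ equals some $u_s$; exchange it with $v_s$.
In the expansion of $g(X)+g(Y)$, this replaces the left side of (\ref{eq:pair}) by the right side, once for each $t\ne s$.
All other terms, including $h(u_s,z)$ and $h(v_s,z)$ for $z\in X\cap Y$, occur equally often before and after the exchange.
Thus (\ref{eq:swap}) holds with $v=v_s$.
We have only added inequalities, so the argument covers infinite coefficients.
\qed

\paragraph{Proof of Theorem~\ref{thm:main}.}
By Lemma~\ref{lem:quad}, we must show that $h$ has a nonnegative anti-ultrametric completion if and only if (\ref{eq:J}) and (\ref{eq:Z}) hold.

(only-if part).
Let $h'$ be such a completion.
Then (\ref{eq:J}) is an instance of (\ref{eq:au}), and (\ref{eq:Z}) follows from
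\[
h(u,z)\ge\min\{h'(u,w),\,h(w,z)\}\ge\min\{h(u,v),\,h(v,w),\,h(w,z)\}.
\]

(if part).
If $r=1$, no coefficient is prescribed, and we set them all to zero.
Let $r\ge2$.
The function $\tilde h$ in (\ref{eq:width}) is symmetric and nonnegative, and it satisfies (\ref{eq:au}) because walks can be concatenated.
It remains to show that $\tilde h(u,v)=h(u,v)$ for $u,v$ in different blocks.

Among the widest walks from $u$ to $v$, take one with the fewest edges, say $u=w_0,w_1,\dots,w_k=v$.
Its vertices are distinct.
For $0\le t\le k-2$, the vertices $w_t$ and $w_{t+2}$ lie in the same block, since otherwise (\ref{eq:J}) would let us skip $w_{t+1}$ without losing width.
In particular $k\ne2$.
If $k\ge3$, then $w_0,w_2$ lie in one block and $w_1,w_3$ in another, so (\ref{eq:Z}) would let us skip $w_1$ and $w_2$ without losing width.
Hence $k=1$, and $\tilde h(u,v)=h(u,v)$.
\qed

\paragraph{Proof of Proposition~\ref{prop:algo}.}
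We have just seen that $\tilde h$ is a nonnegative anti-ultrametric completion of $h$.
Let $u,v$ be distinct elements of one block, and let $p:=p(u)$.
The first edge of any walk from $u$ has weight at most $h(u,p)$, so $\tilde h(u,v)\le h(u,p)$.
By (\ref{eq:au}), we then have $h(p,v)\ge\min\{h(p,u),\tilde h(u,v)\}=\tilde h(u,v)$.
Thus $\tilde h(u,v)\le\min\{h(u,p),h(p,v)\}$, and the reverse inequality is (\ref{eq:au}) again.
Step~1 uses fewer than $n$ comparisons per element, and Step~2 uses one per pair.
\qed

\end{document}
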